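# Technical Report on: Which Torsos Can Anchor Every Pitch Template?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This report asks which rigid torsos the roll–yaw anchoring controller of Greco and Koditschek holds in the sagittal plane with one basin and one exponential rate for all pitch motions, however large or fast. For a torso that is not a flat plate, the pitch inertia must be strictly the largest principal moment and less than twice the smallest. Away from a single 1:3 resonance, this condition is also sufficient for suitable gains, and a closed-form inequality describes exactly the admissible gains with equal roll and yaw damping. An example shows that the resonance is a true exception.

## I. Uniform Anchoring

An anchoring controller should be tuned once and then composed with any template. Greco and Koditschek [1] propose such a controller for a quadruped, establish convergence for pitch-steady templates, and conjecture that the choice of template does not matter. Their analysis places no condition on the shape of the robot. This report asks which shapes allow a single tuning to serve every template.

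Model the torso as a rigid body with inertia $I_B=\mathrm{diag}(A,B,C)$, listing the roll, pitch and yaw moments in that order. Assume $B<A+C$, which excludes only flat plates. Let $R\in SO(3)$ map stance coordinates to body coordinates, let $\omega$ be the angular velocity in the stance frame, and put $M=R^TI_BR$ and $y=[0,1,0]^T$. With $J(\omega)v=\omega\times v$, the closed loop is

$$
\dot R=RJ(\omega)^T,\qquad \frac{d}{dt}(M\omega)=-k\,y\times R^Ty-K_D\omega+u\,y. \tag{1}
$$

Here $K_D=\mathrm{diag}(\kappa_1,0,\kappa_2)$, the gains $k,\kappa_1,\kappa_2$ are positive, and $u$ is the template's pitch torque. The restoring torque comes from the potential $k\Phi$, where $\Phi=1-y^TRy$; this sign agrees with the gradient used in [1], which takes $k=1$. The target is $T\mathcal P=\{Ry=y,\ \omega\in\mathrm{span}(y)\}$.

Split the angular momentum as $M\omega=B\alpha y+\ell$ with $\ell\perp y$. Then $B\dot\alpha=u$, and on $T\mathcal P$ the scalar $\alpha$ is the pitch rate. The anchor has no influence on $\alpha$, so a *template* will mean any smooth function $\alpha(t)$. The error $E=|Ry-y|+|\ell|$ vanishes exactly on $T\mathcal P$. Say that the gains *anchor the torso uniformly* if there are $\delta,\Gamma,\lambda>0$ such that, for every template,

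$$
E(0)<\delta\quad\Longrightarrow\quad E(t)\le\Gamma e^{-\lambda t}E(0)\quad\text{for all }t\ge0. \tag{2}
$$

Call the torso *resonant* if $A\ne C$ and $9(B-A)(B-C)=AC$.

**Theorem.** *Let $B<A+C$.*

*(a) If some gains anchor the torso uniformly, then*

$$
\max(A,C)<B<2\min(A,C). \tag{3}
$$

*(b) Suppose that (3) holds and the torso is not resonant. Then the gains $k$ and $\kappa_1=\kappa_2=\kappa$ anchor it uniformly if and only if*

$$
\sqrt k\,\left|\frac1{\sqrt{B-A}}-\frac1{\sqrt{B-C}}\right|<\frac{2\kappa\sqrt{(2A-B)(2C-B)}}{B\,(A+C-B)}. \tag{4}
$$

*(c) There is a resonant torso satisfying (3) that no gains anchor uniformly.*

Since (4) holds for large $\kappa$, a nonresonant torso can be anchored uniformly exactly when it satisfies (3).

The left inequality in (3) is the classical major-axis rule for dissipative spinning bodies [2]. Rigorous nonlinear versions are known for a free body containing a damper [3] and for a liquid-filled top [4], and [5] gives a Floquet criterion for a spacecraft with a steadily turning rotor. Those results concern steady spin. The factor of two and the bound (4) appear only when the pitch rate varies, and I know of no earlier counterpart to either. Two standard ideas are used below: removing an unbounded input by a change of variables, as in Goh's transformation [6], and averaging over fast rotations or switches [7], [8].

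The argument proceeds in six steps. Section I-A writes (1) as a drift plus $\alpha$ times a *pitch field*. Section I-B averages short pulses of that field to prove (a). Section I-C constructs a corrected momentum that the pitch field conserves exactly. Section I-D builds a Lyapunov function from it that is independent of the template, which gives sufficiency in (b). Section I-E proves necessity in (b), and Section I-F proves (c).

### A. The Pitch Field

Write components in the right-handed basis $(x,-z,y)$. Identify $y^\perp$ with $\mathbb C=\mathbb R^2$, so that $y\times$ is multiplication by $i$. Real $2\times2$ matrices act on $\mathbb C$ and need not commute with $i$. Define

$$
a=\frac BA-1,\qquad c=\frac BC-1,\qquad N=\begin{bmatrix}0&-a\\ c&0\end{bmatrix},
$$

$$
D=\mathrm{diag}(d_1,d_2)=\mathrm{diag}(A,C),\quad Q=\mathrm{diag}(q_1,q_2)=\mathrm{diag}(c,a),\quad K=\mathrm{diag}(\kappa_1,\kappa_2).
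$$

Then $1-ac=B(A+C-B)/(AC)>0$, and (3) reads $0<a,c<1$.

Let $\gamma=Ry$ and $\zeta=\gamma\times y=\gamma_2-i\gamma_1$. Near $T\mathcal P$ we have $\gamma_3=\sqrt{1-|\zeta|^2}$. Let $U$ be the smallest rotation carrying $y$ to $\gamma$. Then $R^TU$ fixes $y$, so $R^T=e^{i\phi}U^T$ for a pitch angle $\phi$. Since $U$ fixes $\zeta$, it follows that $y\times R^Ty=e^{i\phi}\zeta$.

In terms of $\Omega=R\omega$, the kinematics are

$$
\dot\gamma=\gamma\times\Omega,\qquad \dot\phi=\Omega\cdot\gamma-\frac{\gamma_1\dot\gamma_2-\gamma_2\dot\gamma_1}{1+\gamma_3}. \tag{5}
$$

The last term is the component along $\gamma$ of the angular velocity of $U$.

Because $\omega=M^{-1}\ell+\alpha BM^{-1}y$, the state $\chi=(\phi,\zeta,\ell)$ obeys

$$
\dot\chi=X(\chi)+\alpha(t)\,Y(\chi).
$$

Put $v=D^{-1}e^{-i\phi}\ell$, and let $O_m$ denote $O((|\zeta|+|\ell|)^m)$, uniformly in $\phi$. The *drift* $X$ has $\Omega=v+O_2$, so it is

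$$
\dot\phi=O_2,\qquad \dot\zeta=v+O_2,\qquad \dot\ell=-ke^{i\phi}\zeta-Ke^{i\phi}v+O_2. \tag{6}
$$

The *pitch field* $Y$ is needed exactly. It has $\Omega=\gamma+(a\gamma_1,c\gamma_2,0)$, so $\Omega\cdot\gamma=1+\rho$, where $\rho=\zeta^TQ\zeta$. Substitute this into (5). To find the transverse part of $\omega$, apply the identity $U^Tb=b-b_3(\gamma+y)/(1+\gamma_3)$, valid for $b\perp\gamma$, to $b=\Omega-(1+\rho)\gamma$. With primes denoting derivatives along $Y$, the result is

$$
\phi'=g,\qquad \zeta'=\gamma_3N\zeta,\qquad \ell'=-Ke^{i\phi}h, \tag{7}
$$

where

$$
g=1+\frac{\rho}{1+\gamma_3},\qquad h=N\zeta-\frac{i\rho\,\zeta}{1+\gamma_3}.
$$

The first two equations describe a free rigid body, and the third accumulates the impulse of the damper. Since $QN$ is skew, $\rho'=0$.

Let $X_0$ be (6) without its remainders, and let $Y_0$ be the field $\phi'=1$, $\zeta'=N\zeta$, $\ell'=-Ke^{i\phi}N\zeta$. Define

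$$
s_1=\frac{1-c}{1-ac},\quad s_2=\frac{1-a}{1-ac},\quad S=\mathrm{diag}(s_1,s_2),\quad W=I-S.
$$

The diagonal entries of $W$ are $w_1=cs_2$ and $w_2=as_1$. Direct multiplication gives

$$
WN+iW=N,\qquad WS=s_1s_2\,Q. \tag{8}
$$

### B. Pulses and Their Averages

A *pulse* is the flow of $Y$ for some time $\sigma\in\mathbb R$. It is the limit of closed-loop motions under smooth templates with integral $\sigma$ and shrinking support, because after rescaling time the contribution of $X$ tends to zero. A *maneuver* is a finite composition of pulses and forward flows of $X$. Its *duration* is the total time spent on $X$. By continuous dependence, (2) implies the same estimate across every maneuver.

To examine small errors, say that a family of states $(\phi_\epsilon,\zeta_\epsilon,\ell_\epsilon)$ has *profile* $\chi$ if $(\phi_\epsilon,\zeta_\epsilon/\epsilon,\ell_\epsilon/\epsilon)\to\chi$ as $\epsilon\to0$. Call $\chi\to\tilde\chi$ a *move of duration $t$* if every family with profile $\chi$ can be carried to a family with profile $\tilde\chi$ by maneuvers of duration $t$, which may depend on $\epsilon$.

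Moves compose. Forward flows of $X_0$ are moves, and flows of $Y_0$ are moves of duration zero. If the gains anchor uniformly, every move satisfies

$$
|\tilde\zeta|+|\tilde\ell|\le\Gamma e^{-\lambda t}(|\zeta|+|\ell|), \tag{9}
$$

and this inequality passes to limits of moves.

Now assume uniform anchoring. If $ac\le0$ and $(a,c)\ne(0,0)$, then $e^{\sigma N}$ is unbounded, and the flow of $Y_0$ violates (9). Hence either $ac>0$ or $N=0$. Put $\nu=\sqrt{ac}\in[0,1)$.

By (8), the quantity $p=\ell+Ke^{i\phi}W\zeta$ is constant along $Y_0$. Along $X_0$,

$$
\dot\zeta=v=D^{-1}(e^{-i\phi}p-K_\phi W\zeta),\qquad \dot p=-ke^{i\phi}\zeta-Ke^{i\phi}Sv,
$$

where $K_\phi=e^{-i\phi}Ke^{i\phi}$. Starting from $\phi=0$, follow $Y_0$ for time $\sigma$, then $X_0$ for time $t$, then $Y_0$ for time $-\sigma$. This move multiplies $(\zeta,p)$ by $e^{tF(\sigma)}$, where

$$
F(\sigma)=\begin{bmatrix}-e^{-\sigma N}D^{-1}K_\sigma We^{\sigma N}&e^{-\sigma N}D^{-1}e^{-i\sigma}\\ *&-Ke^{i\sigma}SD^{-1}e^{-i\sigma}\end{bmatrix}.
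$$

By the Lie product formula and (9), every matrix in the closed convex hull of the $F(\sigma)$ is Hurwitz. The entries of $F$ are finite trigonometric sums, so the two means used next exist.

Suppose first that $a,c\le0$, and take the mean of $F$ over $\sigma\in\mathbb R$. The upper right block has frequencies $\pm1\pm\nu\neq0$, so its mean vanishes. The mean of the upper left block has trace

$$
-\tfrac12(\kappa_1+\kappa_2)\left(\frac{w_1}{A}+\frac{w_2}{C}\right)\ge0,
$$

since $w_1,w_2\le0$. The mean is therefore not Hurwitz, a contradiction.

Thus $a,c>0$ and $0<\nu<1$. Take the mean over $\sigma\in2\pi\mathbb Z$. The upper right block again averages to zero, because the eigenvalues $e^{\pm2\pi i\nu}$ of $e^{2\pi N}$ differ from $1$. The lower right block is the constant diagonal matrix $-KSD^{-1}$. Hence $s_1,s_2>0$, which means $a,c<1$. This proves (a).

When $a,c>0$ and $\max(a,c)>1$, the last mean has a positive eigenvalue, so some finite product of the matrices $e^{tF(\sigma)}$ has spectral radius above one. Smoothing its pulses gives a single periodic template whose linearized roll–yaw dynamics are exponentially unstable. Beyond the factor of two, the failure is therefore an actual instability.

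### C. The Corrected Momentum

Assume $0<a,c<1$ for the rest of Section I. Since $\alpha$ is unbounded, a Lyapunov function built from $p$ would leave an uncontrolled term $\alpha\,O_4$ in its derivative. The remedy is to find $w(\zeta)$ such that

$$
P=\ell+Ke^{i\phi}w(\zeta) \tag{10}
$$

is exactly constant along $Y$. By (7), it suffices that $w'+igw=h$.

Introduce polar coordinates

$$
\zeta=r\,n(\theta),\qquad n(\theta)=\frac{\cos\theta}{\sqrt c}+i\,\frac{\sin\theta}{\sqrt a},\qquad \rho=r^2.
$$

Then $Nn=\nu n_\theta$, so $\theta'=\nu\gamma_3$. Writing $w=rf(\rho,\theta)$ turns the equation into

$$
\nu f_\theta+iGf=H,\qquad G=\frac g{\gamma_3},\qquad H=\frac h{r\gamma_3}. \tag{11}
$$

Since $\gamma_3=(1-\rho|n|^2)^{1/2}$, both coefficients are analytic in $(\rho,\theta)$ near $\rho=0$, with

$$
\begin{aligned}
G&=1+\rho G_1+O(\rho^2),& G_1&=\tfrac12(1+|n|^2),\\
H&=Nn+\rho H_1+O(\rho^2),& H_1&=\tfrac12(|n|^2Nn-in).
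\end{aligned}
$$

Along $Y$, each full turn of $\theta$ advances $\phi$ by

$$
\Delta(\rho)=\frac1\nu\int_0^{2\pi}G\,d\theta,\qquad\text{and}\qquad \frac{d\Delta}{d\rho}(0)>0, \tag{12}
$$

because $G_1>0$.

Seek $f=f_0+\rho f_1+\tilde f$. The operator $\mathcal L=\nu\partial_\theta+i$ multiplies $e^{im\theta}$ by $i(m\nu+1)$. The first two orders of (11) are

$$
\mathcal Lf_0=Nn,\qquad \mathcal Lf_1=H_1-iG_1f_0.
$$

By (8), $f_0=Wn$ solves the first equation. The right side of the second then contains only the harmonics $m=\pm1,\pm3$. Since $0<\nu<1$, it has a periodic solution whenever $\nu\ne1/3$.

If $\nu=1/3$, take $f_0=Wn+\beta e^{-3i\theta}$, which still solves the first equation. Choose $\beta$ to cancel the harmonic $m=-3$ in the second. Writing $[\cdot]_m$ for Fourier coefficients, (8) gives

$$
H_1-iG_1Wn=\tfrac\nu2|n|^2\,Wn_\theta-\tfrac i2(I+W)n.
$$

The relevant coefficients are

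$$
\big[|n|^2\big]_{-2}=\frac{a-c}{4ac},\qquad [Wn]_{-1}=\frac{\sqrt c-\sqrt a}{2(1-\nu)},\qquad [G_1]_0=\frac{a+c+2ac}{4ac}.
$$

The condition $[H_1-iG_1Wn]_{-3}=i\beta[G_1]_0$ therefore yields

$$
\beta=\frac{(a-c)(\sqrt a-\sqrt c)}{8(a+c+2ac)}. \tag{13}
$$

Set $\beta=0$ when $\nu\ne1/3$. With this convention, $\beta\neq0$ exactly for resonant torsos.

In either case, the remainder must satisfy $\nu\tilde f_\theta+iG\tilde f=\rho^2\tilde H$ with $\tilde H$ analytic and periodic in $\theta$. A periodic solution is

$$
\tilde f(\rho,\theta)=\frac{\rho^2}{\nu\,(e^{i\Delta(\rho)}-1)}\int_\theta^{\theta+2\pi}\exp\left(\frac i\nu\int_\theta^{\vartheta}G\right)\tilde H(\rho,\vartheta)\,d\vartheta.
$$

By (12), the denominator vanishes at most to first order at $\rho=0$. Hence $\tilde f$ is $\rho$ times an analytic function, even when $1/\nu$ is an integer.

Thus $P$ in (10) is conserved by $Y$ for all small $\zeta$, with

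$$
w=w^0+O(|\zeta|^3),\qquad dw=dw^0+O(|\zeta|^2),\qquad w^0=W\zeta+\beta re^{-3i\theta}. \tag{14}
$$

For a nonresonant torso, $w$ is $C^1$ at the origin and $dw(0)=W$.

### D. A Common Lyapunov Function

Suppose that the torso is not resonant and $K=\kappa I$. For $\mu>0$, consider

$$
V=|P|^2+\mu\rho.
$$

Near $T\mathcal P$ this function is $C^1$ and comparable to $E^2$, uniformly in $\phi$. Both terms are conserved by $Y$, so $\dot V$ does not involve the template. From (6) and (14),

$$
P=e^{i\phi}(Dv+\kappa W\zeta)+O_2,\qquad \dot P=-e^{i\phi}(k\zeta+\kappa Sv)+O_2.
$$

Consequently

$$
-\tfrac12\dot V=\Pi-\mu\,\zeta^TQv+O_3,\qquad \Pi=(Dv+\kappa W\zeta)\cdot(k\zeta+\kappa Sv). \tag{15}
$$

All the matrices here are diagonal with positive entries. Put $b_0=\kappa\sqrt{s_1s_2}$ and $b_j=\sqrt{kd_j/q_j}$ for $j=1,2$. Using (8),

$$
\Pi=\sum_{j=1}^2\Big(\kappa d_js_j\,v_j^2+\kappa kw_j\,\zeta_j^2+q_j(b_j^2+b_0^2)\,\zeta_jv_j\Big), \tag{16}
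$$

and the two square coefficients in the $j$th summand have product $(q_jb_0b_j)^2$. The quadratic form in (15) is thus positive definite exactly when $|b_j^2+b_0^2-\mu|<2b_0b_j$ for both $j$, that is, when

$$
(b_j-b_0)^2<\mu<(b_j+b_0)^2,\qquad j=1,2.
$$

Roll and yaw must share the same weight $\mu$, and their two intervals meet if and only if

$$
|b_1-b_2|<2b_0. \tag{17}
$$

In terms of the inertias,

$$
b_1=\sqrt{\frac{kAC}{B-C}},\qquad b_2=\sqrt{\frac{kAC}{B-A}},\qquad b_0=\frac{\kappa\sqrt{AC(2A-B)(2C-B)}}{B(A+C-B)},
$$

so (17) is (4).

When (17) holds, there is $\lambda>0$ such that $\dot V\le-2\lambda V$ on a small sublevel set of $V$, for every template. That set is forward invariant, and (2) follows. This proves sufficiency in (b).

### E. Sharpness of the Gain Condition

The failure of one Lyapunov function does not by itself rule out uniform anchoring. The converse rests on a further kind of move, available for any $K$ and any $\beta$. From now on write $p=\ell+Ke^{i\phi}w^0(\zeta)$.

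*For a profile with $\zeta\ne0$, any change of $(\phi,\theta)$ that keeps $r$ and $p$ fixed is a move of duration zero.* Call such a move a *reset*.

To verify this, take a family with the given profile. Its values $\rho_\epsilon$ are eventually positive and tend to zero. By (12), $\Delta(\rho_\epsilon)$ tends to $\Delta(0)$ without being equal to it. For any integer $m$, the fractions with denominator at most $m$ form a discrete set, so $\Delta(\rho_\epsilon)/2\pi$ eventually avoids them all. The multiples of $\Delta(\rho_\epsilon)$ then come within $2\pi/m$ of every angle.

A suitable pulse therefore reaches the desired $\theta$ exactly and the desired $\phi$ to within $o(1)$. It conserves $\rho$ and $P$, so by (14) the resulting family has the desired profile. This argument uses the nonlinear dynamics: when $\nu$ is rational, the flow of $Y_0$ does not provide all resets.

Now let $K=\kappa I$ and $\beta=0$, and suppose that (17) fails. Assume $b_1-b_2\ge2b_0$; the other case follows by exchanging indices. Choose $\zeta$ and $v$ with

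$$
q_1\zeta_1v_1=-1,\qquad q_2\zeta_2v_2=1,
$$

and with the two square terms equal in each summand of (16). Then $\zeta^TQv=0$ and

$$
\Pi=2b_0(b_1+b_2)-b_1^2+b_2^2=(b_1+b_2)(2b_0-b_1+b_2)\le0.
$$

Replacing $(\zeta_1,v_1)$ by $(m\zeta_1,v_1/m)$ preserves both constraints and sends $\Pi\to\infty$ as $m\to\infty$. Some $m\geq1$ therefore gives

$$
\zeta^TQv=0,\qquad \Pi=0. \tag{18}
$$

At this profile $\zeta\ne0$. Also $p\ne0$, since the second component of $e^{-i\phi}p$ is $d_2v_2+\kappa w_2\zeta_2$, a sum of two nonzero terms of the same sign. By (18), neither $r$ nor $|p|$ changes to first order along $X_0$.

Starting there, alternately follow $X_0$ for a short time $\varepsilon$ and apply a reset that restores the angles $\theta$ and $\psi=\arg p-\phi$. Along $X_0$,

$$
\dot r=n^TQv,\qquad \frac{d|p|}{dt}=-e^{i\psi}\cdot(krn+\kappa Sv),\qquad v=D^{-1}\big(|p|e^{i\psi}-\kappa rWn\big).
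$$

For fixed angles, the right sides are linear in $z=(r,|p|)$. One step thus sends $z$ to $z+\varepsilon\Lambda z+O(\varepsilon^2)$ for a constant matrix $\Lambda$, uniformly near the initial value $z_0$. Equation (18) says that $\Lambda z_0=0$.

For any fixed $t$, the discrete Gronwall inequality gives $z=z_0+O(\varepsilon)$ after $t/\varepsilon$ steps. The error therefore persists for arbitrarily long durations, contradicting (9). This completes (b).

### F. The 1:3 Resonance

Let $\nu=1/3$, and allow any gains. Now $w^0$ is odd and homogeneous of degree one, but it need not be linear. At $\phi=0$ and $\zeta\ne0$, the field $X_0$ reads

$$
\dot\zeta=v=D^{-1}\big(p-Kw^0(\zeta)\big),\qquad \dot p=-k\zeta-K(I-dw^0)\,v.
$$

At $\theta=\pi/2$ we have $\partial_{\zeta_1}=-\sqrt c\,r^{-1}\partial_\theta$ and $\partial_{\zeta_2}=\sqrt a\,\partial_r$. Since $dw^0$ is even, at both $\theta=\pm\pi/2$,

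$$
I-dw^0=\tilde S:=\mathrm{diag}\big(s_1+3\beta\sqrt c,\ \ s_2-\beta\sqrt a\big).
$$

Use resets to alternate between these two angles, following $X_0$ for equal short times at each. The terms coupling $r$ and $p$ change sign and cancel. As the step tends to zero, these moves converge on bounded time intervals to the solution of

$$
\dot r=-\big(n^TQD^{-1}Kw^0(n)\big)\,r,\qquad \dot p=-K\tilde SD^{-1}p,
$$

where $n=n(\pi/2)$. Along that solution $r$ stays positive, so the resets remain available. If $s_2\le\beta\sqrt a$, a nonzero second component of $p$ never decays, and (9) fails for every choice of gains.

Take $a=24/25$ and $c=25/216$, that is, $A=25B/49$ and $C=216B/241$. This torso is resonant and satisfies (3). By (13),

$$
\beta\sqrt a=\frac{(a-c)(a-\frac13)}{8(a+c+\frac29)}>0.05>0.045=s_2.
$$

This proves (c).

## II. Further Design Details

For a uniform box of length $l_x$, width $l_y$ and height $l_z$, condition (3) becomes

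$$
l_y<\min(l_x,l_z),\qquad |l_x^2-l_z^2|<2l_y^2.
$$

The torso must be narrowest across the hips, and its side view must be close enough to square. A long, low torso fails for all gains.

If $A=C<B<2A$, every choice of $k$ and $\kappa$ works. Otherwise (4) is an upper bound on stiffness. For $(A,B,C)=(3,5,4)$ it reads $k<\frac3{25}(6+4\sqrt2)\,\kappa^2\approx1.4\,\kappa^2$.

A classical energy argument shows both that steady spin misses these restrictions and that the basin in (2) cannot be almost global. Let $u=0$ and $B>m:=\max(A,C)$. The energy $\eta=k\Phi+\frac12\omega^TM\omega$ is nonincreasing, and the Cauchy–Schwarz inequality gives

$$
\eta\ge k\Phi+\frac{B^2\alpha^2}{2\,y^TMy}.
$$

For fixed $\alpha$, the energy attains its minimum exactly on $T\mathcal P$, so every steady spin is stable for all gains.

On the other hand, $\eta\ge k+B^2\alpha^2/(2m)$ wherever $\gamma_3=0$, while the inverted spin with $Ry=-y$ and $\ell=0$ has $\eta=2k+B\alpha^2/2$. For large $|\alpha|$ the second value is smaller, so an open set of states near the inverted spin never reaches $\gamma_3>0$. Read to include free pitching, the almost global conjecture of [1] thus fails even for the torsos that satisfy (3).

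The factor of two is a property of the damper $K_D\omega$. To see this, let $\xi=y\times R^Ty$ and replace the anchoring torque by

$$
\tau=-\kappa\dot\xi-\kappa_0(\ell+\kappa\xi),\qquad \dot\xi=y\times(\omega\times R^Ty),\qquad \kappa,\kappa_0>0.
$$

This torque has no pitch component and vanishes on $T\mathcal P$, but computing $\ell$ requires the inertia. With $P=\ell+\kappa\xi$, every template gives

$$
\dot P=-\kappa_0P,\qquad \dot\rho=2\zeta^TQD^{-1}(e^{-i\phi}P-\kappa\zeta)+O_3.
$$

Whenever $ac>0$, the function $|P|^2+\mu|\rho|$ with small $\mu>0$ then establishes (2), with no restriction from (3) or the resonance.

## III. Assumptions

1. The results concern the orientation model (1). The body axes are principal axes, stance is uninterrupted, the legs deliver the commanded torque, and the template's torque is parallel to $y$. Lateral translation and flight phases are not treated.

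2. Templates have no bound on amplitude or rate.
   - The proof of sufficiency applies to any locally integrable $\alpha$. It therefore covers feedback templates, along each of their trajectories, and impulsive pitch torques.
   - The proofs of necessity use fast pitching, possibly through many revolutions, which a legged robot may be unable to perform. A torso that violates (3) may still anchor a particular gait.

3. The error is measured by tilt and transverse momentum. The transverse angular velocity is $O((1+|\alpha|)E)$, so it also decays exponentially when $\alpha$ is bounded.

4. The estimate (2) is local. The size of the largest common basin is not computed.

5. Parts (a) and (c) allow unequal damping gains, whereas the exact condition (4) requires $\kappa_1=\kappa_2$ and a nonresonant torso. The exact gain region for unequal damping, and the full classification of resonant torsos, are not determined here.

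## References

[1] T. Greco and D. E. Koditschek, "Technical report on: Anchoring sagittal plane templates in a spatial quadruped," arXiv:2209.15617, 2022.

[2] R. N. Bracewell and O. K. Garriott, "Rotation of artificial Earth satellites," *Nature*, vol. 182, 1958.

[3] E. Arsenault and G. Mazzone, "Stability and long-time behaviour of a rigid body containing a damper," arXiv:2303.09356, 2023.

[4] G. P. Galdi and G. Mazzone, "Nonlinear stability analysis of a spinning top with an interior liquid-filled cavity," arXiv:2002.02278, 2020.

[5] J. Wu, W. Li, and G. Feng, "Attitude motion of unbalanced partial-spin spacecraft," arXiv:2508.04695, 2025.

[6] B. S. Goh, "The second variation for the singular Bolza problem," *SIAM Journal on Control*, vol. 4, 1966.

[7] H. Crauel, T. Damm, and A. Ilchmann, "Stabilization of linear systems by rotation," *Journal of Differential Equations*, vol. 234, 2007.

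[8] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.
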